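\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\wUv}{\boldsymbol{w}^H\mathsf{U}\boldsymbol{v}}

\title{The number of Volterra equations in a $\ast$-formula\\ for the time-ordered exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
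The time-ordered exponential solves a system of $N$ linear differential equations with variable coefficients. The $\ast$-Lanczos algorithm of Giscard and Pozza expresses each of its entries through $\cl O(N)$ scalar Volterra equations. We ask how far this number can be lowered among \emph{$\ast$-formulas}. These are built by sums, $\ast$-products and $\ast$-resolvents from the Heaviside function and from meromorphic functions of time, the system matrix and its derivatives. They must be exact for generic inputs in an open set of complex, or of skew-Hermitian, matrix functions. If each kernel may be sensitive to at most $\sigma$ leading Taylor coefficients of the input at its two end times together, the least number of scalar equations, coupled or nested, is exactly $\lceil N/\sigma\rceil$. For formulas without derivatives it is exactly $\lceil N/2\rceil$. With $r$ derivatives it lies between $\lceil N/(2r+2)\rceil$ and $\lceil N/(r+2)\rceil$. For almost every Hermitian pair $\s H_0,\s H_1$, at least $(N-9)/(10r+20)$ equations are needed even for the Hamiltonians $\s H_0+u(t)\s H_1$, in which only the scalar drive $u$ is free.
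\end{abstract}

\section{Introduction}
Let $\A$ be a smooth $N\times N$ matrix function on an open interval $I$. Its time-ordered exponential is the matrix $\U(t',t)$ determined by
\begin{equation}\label{eq:ode}
\frac{\partial}{\partial t'}\U(t',t)=\A(t')\U(t',t),\qquad \U(t,t)=\Id,\qquad t'\ge t,
\end{equation}
and extended by zero for $t'<t$. Write $\Theta=\Theta(t'-t)$ for the Heaviside function, $\delta$ for the Dirac delta, and
\[
(f\ast g)(t',t)=\int f(t',\tau)g(\tau,t)\,\mathrm d\tau,\qquad \s R_\ast(k)=\Id\,\delta+\sum_{j\ge1}k^{\ast j}.
\]
Then $\U=\Theta\ast\s R_\ast(\A(t')\Theta)$ \cite{GLTJ}. A $\ast$-product is a quadrature. The $\ast$-resolvent of an $m\times m$ kernel $k$, on the other hand, requires solving $m$ coupled scalar Volterra equations of the second kind. The difficulty of an exact formula for $\U$ therefore lies in its resolvents.

Giscard and Pozza \cite{GP23} constructed the $\ast$-Lanczos algorithm, which turns a bilinear form $\wUv$ into a continued fraction with $N$ levels. They close by noting that they know no other expression made of only $\cl O(N)$ scalar equations. This raises the question of how many equations are really needed.

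The answer depends on how much the formula differentiates $\A$, an operation which the $\ast$-Lanczos algorithm uses at every step. We call \emph{sensitivity} of a kernel $k(t',t)$ the number of leading Taylor coefficients of $\A$ at $t'$ and at $t$ to which it responds. Our main result, Theorem~\ref{thm:lower}, concerns formulas that are exact for generic complex or generic skew-Hermitian inputs. It states that every such formula has a chain of nested resolvents along which
\begin{equation}\label{eq:law}
\sum(\text{number of scalar equations})\times(\text{sensitivity of the kernel})\ \ge\ N .
\end{equation}
Equality is attained for every factorization of $N$. The formula may use auxiliary matrices of any size, instantaneous eigenvectors of $\A$, and frames depending on any number of derivatives. It may also break down on exceptional inputs.

\subsection{Existing formulas: Upper bounds}
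The path-sum method \cite{GLTJ} gives a branched continued fraction, whose depth is studied in \cite{GTJ} and is $N$ for a full matrix. The $\ast$-Lanczos algorithm removes the branching at the price of $N-1$ further $\ast$-inverses \cite{GP23,GP21}. Later work rearranges $\ast$-resolvents so as to accelerate their series \cite{Gis20,GFB}. At the other extreme, a cyclic vector \cite{Katz} reduces \eqref{eq:ode} to one scalar differential equation of order $N$, and hence to one Volterra equation, whose kernel contains $N-1$ derivatives of $\A$. Our first construction is the block form of this classical reduction. Our second combines it with the completion of a triangular array to a matrix of low rank, a problem studied in \cite{KW}.

\subsection{Lower bounds on nested inverses: Background}
Eggan \cite{Egg} related the nesting of stars in regular expressions to the cycle structure of automata. Reutenauer \cite{Reu} proved that each entry of the inverse of an $N\times N$ matrix of non-commuting indeterminates needs $N$ nested inversions in the free field. The $\ast$-algebra is far from free, since functions commute and one may integrate by parts. The cyclic vector reduction shows that the analogue of Reutenauer's statement is false in it. We know of no earlier lower bound in this algebra, and \eqref{eq:law} may be read as the form his theorem takes there.

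As in \cite{Egg,Reu}, we follow an invariant of linear realizations through the formula. For this we use standard realization theory \cite{Sil}. We also use the \emph{characteristic matrices}, which Marvan \cite{Mar} and Sakovich \cite{Sak} introduced for zero-curvature representations and showed to be gauge covariant. The new step is Lemma~\ref{lem:feedback}: one resolvent changes all characteristic matrices in only a few common rows and columns, whose number is governed by the sensitivity. Everything we need for the bounds is proved below.

\subsection{Outline}
Section~\ref{sec:form} defines $\ast$-formulas, states the main results and builds the optimal formulas. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:ex} gives examples, among them Hamiltonians with few drives. Section~\ref{sec:out} discusses what remains open.

\section{$\ast$-formulas and their cost}\label{sec:form}
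\subsection{Coefficients, formulas and sensitivity}
Fix a matrix $\A_0$ and a real linear subspace $\cl L\subseteq\C^{N\times N}$. An \emph{input} is a smooth function $\A$ from an open interval to $\A_0+\cl L$. Its \emph{$n$-jet} at $t$ is $(t,\A(t),\dots,\A^{(n)}(t))$. Fix also an integer $n_0\ge0$ and a nonempty connected open set $\Omega$ of $n_0$-jets, which may be arbitrarily small.

The complex-valued real-analytic functions on the sets $\Omega\times\cl L^{n-n_0}$, $n\ge n_0$, form an integral domain. Let $K$ be its field of fractions. We call the elements of $K$ \emph{coefficients}, and write $\dot a$ for the total time derivative of $a\in K$. A statement holds \emph{generically} if there is a nonzero function $g$ in this domain such that the statement holds for every input whose $n_0$-jets lie in $\Omega$ and along which $g$ has no zero. Every jet is attained by a polynomial input. Hence a coefficient that vanishes generically is zero.

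For matrices $\s b,\s c$ over $K$, we write $\s cf\s b$ for $\s c(t')f(t',t)\s b(t)$. A \emph{$\ast$-formula}, or simply a formula, is a matrix-valued expression obtained from $\Id\,\Theta$, of any size, by finitely many of the operations
\[
f+g,\qquad f\ast g,\qquad \s cf\s b,\qquad k^{+}:=\s R_\ast(k)-\Id\,\delta .
\]
If $k$ is $m\times m$, we call the last operation an \emph{equation of size $m$} with \emph{kernel} $k$, and count it as $m$ scalar equations. A formula \emph{computes} $\wUv$ if it equals it generically. It has \emph{order $r$} if all its coefficients depend only on the $r$-jet.

For $\xi\in\cl L$ and a real smooth function $\varphi$, let $\D k$ be the derivative at $\varepsilon=0$ of $k$ evaluated on the input $\A+\varepsilon\varphi\xi$. For integers $p,q\ge0$, we say that $k$ has \emph{type} $(p,q)$ if generically, for all $t<t'$ and $\xi\in\cl L$, there is a constant $C$ such that
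\begin{equation}\label{eq:type}
\|\D k(t',t)\|\le C\Big(\sum_{j<p}|\varphi^{(j)}(t')|+\sum_{j<q}|\varphi^{(j)}(t)|+\int_t^{t'}|\varphi(\tau)|\,\mathrm d\tau\Big)\quad\text{for all }\varphi .
\end{equation}
The \emph{sensitivity} $\sigma(k)$ is the least possible $p+q$. It depends only on the values of $k$, and not on how $k$ is written. For instance, $\A(t')\Theta$ has type $(1,0)$. By Lemma~\ref{lem:type} below, every formula has finite sensitivity, and one of order $r$ has type $(r+1,r+1)$.

The \emph{depth} $d$ and the \emph{cost} $\kappa$ of a formula are defined recursively. Both vanish on $\Id\,\Theta$ and are unchanged by multiplication by coefficients. For a sum or a $\ast$-product, each is the larger of its values on the two operands. For an equation of size $m$,
\[
d(k^+)=d(k)+m,\qquad \kappa(k^+)=\kappa(k)+m\,\sigma(k).
\]
Thus $\kappa$ is the largest of the sums in \eqref{eq:law}. The depth is at most the total number of scalar equations, even if an equation used many times is counted once.

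\begin{rem}
Dirac derivatives and the $\ast$-inverses of \cite{GP23} fit in this class. For any formula $f$ we have $\delta'\ast f=\s a\delta+g$, where $\s a$ is a matrix over $K$ and $g$ is a formula with no new equations. This follows by induction from the product rule and $k^+=k+k\ast k^+$, and the same holds for $f\ast\delta'$. In the absence of breakdown, the $\ast$-Lanczos coefficient $\beta_n$ satisfies $\delta''\ast\beta_n=a\delta+g$ with $a\ne0$ \cite[Theorem~2.1]{GP21}. So $\beta_n^{\ast-1}=\s R_\ast(-a^{-1}g)\ast a^{-1}\delta''$ takes one scalar equation. The $\ast$-Lanczos expression for $\wUv$ is therefore a formula with at most $2N-1$ scalar equations.
\end{rem}

\subsection{Main results}
Throughout, $\boldsymbol v,\boldsymbol w\in\C^N$ are nonzero constant vectors. The following theorem is proved in Section~\ref{sec:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume that $\cl L$ spans $\C^{N\times N}$ over $\C$, as is the case for complex, real or skew-Hermitian inputs. Then every formula computing $\wUv$ has cost $\kappa\ge N$.
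\end{theorem}

\begin{theorem}[Constructions]\label{thm:upper}
Let $\A_0$, $\cl L$ and $\Omega$ be arbitrary, and let $m,q\ge1$ and $r\ge0$ be integers.
\begin{enumerate}
\item[(i)] If $mq\ge N$, the whole matrix $\U$ is computed by a formula with a single equation, of size $m$, whose kernel has type $(0,q)$.
\item[(ii)] If $m(r+2)\ge N$, it is computed by a formula of order $r$ with $m$ equations of size one.
\end{enumerate}
The coefficients are rational functions of the jet and of a vector of complex parameters. For any given input and almost every value of the parameters, no denominator vanishes at any time.
\end{theorem}

\begin{cor}\label{cor:main}
Under the assumption of Theorem~\ref{thm:lower}, the least depth and the least number of scalar equations of a formula computing $\wUv$ are both
\begin{enumerate}
\item[(a)] equal to $\lceil N/\sigma\rceil$, among formulas whose kernels have sensitivity at most a given integer $\sigma\ge1$;
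\item[(b)] equal to $\lceil N/2\rceil$, among formulas of order $0$;
\item[(c)] between $\lceil N/(2r+2)\rceil$ and $\lceil N/(r+2)\rceil$, among formulas of order $r$.
\end{enumerate}
\end{cor}
\begin{proof}
If all kernels have sensitivity at most $\sigma$, then $N\le\kappa\le\sigma d$. For order $r$ we may take $\sigma=2r+2$. The upper bounds are Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Building up the formulas}
For a square matrix $\B$ over $K$, let $\Phi_{\B}$ be its time-ordered exponential. Variation of constants gives $\Phi_{\B+\s{bc}}=\Phi_{\B}+\Phi_{\B}\s b\ast\s c\Phi_{\B+\s{bc}}$. Multiplying by $\s c$ and putting $k=\s c\Phi_{\B}\s b$, we get $\s c\Phi_{\B+\s{bc}}=\s R_\ast(k)\ast\s c\Phi_{\B}$. Hence
\begin{equation}\label{eq:duh}
\Phi_{\B+\s{bc}}=\Phi_{\B}+\Phi_{\B}\s b\ast\s R_\ast(k)\ast\s c\Phi_{\B},\qquad \s c\,\Phi_{\B+\s{bc}}\,\s b=k^+ .
\end{equation}
If $\B$ is strictly upper triangular, then $\Phi_{\B}=\sum_{j\ge0}\Theta\ast(\B\Theta)^{\ast j}$ is a finite sum, so it is a formula without equations.

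\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Pad $\A$ with zeros, so that $N=mq$ in (i) and $N=m(r+2)$ in (ii). Let $\s V_0(t)$ be an $N\times m$ matrix polynomial of degree less than $N/m$, and set
\[
\s V_{j+1}=\A\s V_j-\dot{\s V}_j,\qquad \s W=[\s V_{N/m-1},\dots,\s V_0].
\]
The matrix $\s V_{j+1}$ depends only on the $j$-jet. Let $\s S$ have $m\times m$ identity blocks on the block superdiagonal and zeros elsewhere. For any invertible $\s Q$,
\[
\U=\s Q\,\Phi_{\B}\,\s Q^{-1},\qquad \B=\s Q^{-1}(\A\s Q-\dot{\s Q}).
\]

(i) Take $\s Q=\s W$. Then $\A\s Q-\dot{\s Q}=[\s V_q,\dots,\s V_1]$, so $\B=\s S+\s{bc}$ with $\s b=\s Q^{-1}\s V_q$ and $\s c=[\Id,0,\dots,0]$. By \eqref{eq:duh}, a single equation suffices, with the $m\times m$ kernel $\s c\,e^{(t'-t)\s S}\,\s b(t)\,\Theta$. This kernel depends on the input only through the $(q-1)$-jet at $t$. It therefore has type $(0,q)$.

(ii) Take $\s Q=[\s V_r,\dots,\s V_0,\s Z]$, where $\s Z$ is a constant $N\times m$ matrix. The first block column of $\B$ is $\s b=\s Q^{-1}\s V_{r+1}$ and the last is $\s z=\s Q^{-1}\A\s Z$. The others agree with those of $\s S$. Let $\s b_\bullet$ and $\s z_\bullet$ be the bottom $m\times m$ blocks of $\s b$ and $\s z$. If $\s W$ is invertible, so is $\s b_\bullet$. Put
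\[
\s c=[\Id,0,\dots,0,\s b_\bullet^{-1}\s z_\bullet].
\]
The first block column of $\B-\s{bc}$ vanishes, and so does the bottom block of its last block column. Thus $\B-\s{bc}$ is strictly upper triangular. Add back the $m$ rank-one terms of $\s{bc}$ one at a time. By \eqref{eq:duh}, each takes one equation of size one. All coefficients depend only on the $r$-jet.

The parameters are the coefficients of $\s V_0$ and, in (ii), the entries of $\s Z$. The formulas are valid as long as $\det\s W\det\s Q\neq0$. Now $\s V_j$ equals $(-1)^j\s V_0^{(j)}$ plus terms linear in lower derivatives of $\s V_0$. So for a given input, the map from the coefficients of $\s V_0$ to $\s W(t)\in\C^{N\times N}$ is a linear isomorphism depending smoothly on $t$. In the variables $\s W$, or $(\s W,\s Z)$, the equation $\det\s W\det\s Q=0$ defines a fixed complex hypersurface $\cl H$. This is a finite union of manifolds of real codimension at least two. The parameters that fail at some time form a smooth image of $I\times\cl H$, which is a null set.
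\end{proof}

\section{The lower bound}\label{sec:lower}
\subsection{Realizations}
All linear algebra in this section is over $K$. A \emph{system} is a space $K^M$ with an $M\times M$ matrix $\B$ and the map $\nabla x=\dot x-\B x$. For a matrix $\s X$ mapping a system $\B_1$ to a system $\B_2$, we set
\[
\nabla\s X=\dot{\s X}-\B_2\s X+\s X\B_1 .
\]
This operation obeys the product rule. A matrix $\s P$ with $\nabla\s P=0$ is a \emph{morphism}. It satisfies $\s P\Phi_{\B_1}=\Phi_{\B_2}\s P$, since both sides solve the same initial value problem.

A subspace $\cl S$ is \emph{stable} if $\nabla\cl S\subseteq\cl S$. In a basis extending one of $\cl S$, the system is then block upper triangular. Its diagonal blocks make $\cl S$ and $K^M/\cl S$ into systems, for which the inclusion and the projection are morphisms.

A \emph{realization} of $f$ is a triple $(\B,\s b,\s c)$ with $f=\s c\Phi_{\B}\s b$ generically. We put $\nabla\s b=\dot{\s b}-\B\s b$ and $\nabla\s c=\dot{\s c}+\s c\B$, so that for $t<t'$
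\begin{equation}\label{eq:der}
\partial_t^i(\Phi_{\B}\s b)=\Phi_{\B}\nabla^i\s b,\qquad \partial_{t'}^i(\s c\Phi_{\B})=(\nabla^i\s c)\Phi_{\B}.
\end{equation}
Every formula has a realization. Indeed, $\Id\,\Theta$ is realized with $\B=0$, and multiplication by coefficients changes only $\s b$ and $\s c$. The formulas $f_1+f_2$, $f_1\ast f_2$ and, by \eqref{eq:duh}, $k^+$ are realized by
\begin{equation}\label{eq:rules}
\left(\begin{bmatrix}\B_1&0\\0&\B_2\end{bmatrix},\begin{bmatrix}\s b_1\\ \s b_2\end{bmatrix},[\s c_1,\s c_2]\right),\quad
\left(\begin{bmatrix}\B_1&\s b_1\s c_2\\0&\B_2\end{bmatrix},\begin{bmatrix}0\\ \s b_2\end{bmatrix},[\s c_1,0]\right),\quad
(\B+\s{bc},\s b,\s c).
\end{equation}

Let $\cl S$ be the span of the columns of all $\nabla^i\s b$, and let $\cl T=\bigcap_i\ker\nabla^i\s c$. Both are stable by the product rule. The realization is \emph{minimal} if $\cl S=K^M$ and $\cl T=0$. Passing to the system $\cl S/(\cl S\cap\cl T)$ turns any realization into a minimal one.

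\begin{lem}\label{lem:unique}
The systems of two minimal realizations of the same $f$ are related by an invertible morphism.
\end{lem}
\begin{proof}
Letting $t\to t'$ in \eqref{eq:der} gives $\s c_1\nabla^i\s b_1=\s c_2\nabla^i\s b_2$ for all $i$. In the direct sum of the two systems, let $\cl S$ be spanned by the columns of all $\nabla^i\left[\begin{smallmatrix}\s b_1\\ \s b_2\end{smallmatrix}\right]$. This subspace is stable, is annihilated by $[\s c_1,-\s c_2]$, and projects onto both summands. Its intersection with the $j$th summand is stable and annihilated by $\s c_j$, hence by all $\nabla^i\s c_j$, and so is zero. Therefore $\cl S$ is the graph of an invertible matrix $\s P$. Stability of $\cl S$ means that $\nabla\s P=0$.
\end{proof}

\subsection{Characteristic matrices and their width}
Fix $\xi\in\cl L$. The variation of a matrix over $K$ is a \emph{linear form} $\s Y=\sum_j\s Y_j\varphi^{(j)}$, that is, a finite sum in which the $\s Y_j$ are matrices over $K$ and $\varphi,\dot\varphi,\dots$ are treated as indeterminates. The variation $\D$ commutes with the time derivative.

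Every linear form has a unique decomposition
\begin{equation}\label{eq:parts}
\s Y=\varphi\,\s E+\nabla\s G,\qquad \s E=\sum_j(-\nabla)^j\s Y_j,
\end{equation}
with $\s E$ a matrix over $K$ and $\s G$ a linear form. Existence follows by repeated use of $\s Y_j\varphi^{(j)}=\nabla(\s Y_j\varphi^{(j-1)})-(\nabla\s Y_j)\varphi^{(j-1)}$. For uniqueness, note that if $\varphi^{(j)}$ is the highest derivative in $\s G\neq0$, then $\nabla\s G$ contains $\varphi^{(j+1)}$ and is not a multiple of $\varphi$.

The \emph{characteristic matrix} $\Gamma_\xi$ of a system $\B$ is defined by the decomposition
\begin{equation}\label{eq:char}
\D\B=\varphi\,\Gamma_\xi+\nabla\s G .
\end{equation}
We use the two families $\cl G_0(\B)=(\Gamma_\xi)_{\xi\in\cl L}$ and $\cl G_1(\B)=(\Gamma_\xi,\nabla\Gamma_\xi)_{\xi\in\cl L}$. The second is needed only for Theorem~\ref{thm:drive}. For the system $\A$ itself we have $\D\A=\varphi\xi$, so that
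\begin{equation}\label{eq:charA}
\Gamma_\xi=\xi,\qquad\nabla\Gamma_\xi=\xi\A-\A\xi .
\end{equation}

\begin{lem}\label{lem:funct}
A morphism $\s P$ from $\B_1$ to $\B_2$ intertwines their characteristic matrices: $\Gamma_{2,\xi}\s P=\s P\Gamma_{1,\xi}$ and $(\nabla\Gamma_{2,\xi})\s P=\s P\nabla\Gamma_{1,\xi}$.
\end{lem}
\begin{proof}
Varying $\nabla\s P=0$ gives $\nabla(\D\s P)=(\D\B_2)\s P-\s P\,\D\B_1$. By \eqref{eq:char}, this reads
\[
\varphi\,(\Gamma_{2,\xi}\s P-\s P\Gamma_{1,\xi})=\nabla(\D\s P-\s G_2\s P+\s P\s G_1).
\]
Uniqueness in \eqref{eq:parts} gives the first identity. Applying $\nabla$ to it gives the second.
\end{proof}

We measure these families by a linear analogue of the vertex separation number of a graph \cite{Kin}. Let $\cl G$ be a family of linear maps of a finite-dimensional space $\cl V$, and write $\cl G\cl X$ for the span of all images of a subspace $\cl X$. The \emph{width} $\wid\cl G$ is the least $s$ for which there is a chain $0=\cl X_0\subseteq\dots\subseteq\cl X_n=\cl V$ with
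\begin{equation}\label{eq:width}
\dim\,(\cl X_{i-1}+\cl G\cl X_i)/\cl X_{i-1}\le s,\qquad i=1,\dots,n .
\end{equation}

\begin{lem}\label{lem:width}
\begin{enumerate}
\item[(a)] If $\cl S$ is invariant under $\cl G$, then $\wid\cl G$ is the larger of the widths of the families induced on $\cl S$ and on $\cl V/\cl S$.
\item[(b)] Let $\cl Y,\cl Z$ be subspaces. If each member of $\cl G^\circ$ differs from a member of $\cl G$ by a map sending $\cl Y$ into $\cl Z$, then $\wid\cl G^\circ\le\wid\cl G+\operatorname{codim}\cl Y+\dim\cl Z$.
\item[(c)] If $\cl G$ spans all linear maps of $\cl V$, then $\wid\cl G=\dim\cl V$.
\item[(d)] For each $a\le\dim\cl V$, some $a$-dimensional subspace $\cl X$ has $\dim(\cl X+\cl G\cl X)\le a+\wid\cl G$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $(\cl X_i)$ be an optimal chain for $\cl G$, and let $s=\wid\cl G$.

(a) For the chain $(\cl X_i\cap\cl S)$, the quotients in \eqref{eq:width} embed in the original ones. For the image of $(\cl X_i)$ in $\cl V/\cl S$, they are images of the original ones. Conversely, a chain in $\cl S$ followed by the preimage of a chain in $\cl V/\cl S$ has the same quotients as these two chains.

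(b) Use the chain $(\cl X_i\cap\cl Y)$ followed by $\cl V$. The last quotient has dimension at most $\operatorname{codim}\cl Y$. For the others,
\[
(\cl X_{i-1}\cap\cl Y)+\cl G^\circ(\cl X_i\cap\cl Y)\subseteq\cl X_{i-1}+\cl G\cl X_i+\cl Z .
\]
The right-hand side has dimension at most $\dim(\cl X_{i-1}\cap\cl Y)+\operatorname{codim}\cl Y+s+\dim\cl Z$.

(c) The first nonzero $\cl X_i$ satisfies $\cl G\cl X_i=\cl V$.

(d) Choose $\cl X$ of dimension $a$ with $\cl X_{i-1}\subseteq\cl X\subseteq\cl X_i$ for some $i$, and apply \eqref{eq:width}.
\end{proof}

For $\ell\in\{0,1\}$, put $\wid_\ell\B=\wid\cl G_\ell(\B)$. By Lemma~\ref{lem:funct}, this number is preserved by invertible morphisms. By the same lemma, a stable subspace $\cl S$ is invariant under $\cl G_\ell(\B)$, and the induced families are those of the systems $\cl S$ and $K^M/\cl S$. Lemma~\ref{lem:width}(a) then gives
\begin{equation}\label{eq:max}
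\wid_\ell\B=\max\{\wid_\ell\cl S,\ \wid_\ell(K^M/\cl S)\}.
\end{equation}

\subsection{The effect of one $\ast$-resolvent}
Given a realization $(\B,\s b,\s c)$, and $\s G$ as in \eqref{eq:char}, define the linear forms
\[
\widehat{\s b}=\D\s b-\s G\s b=\sum_j\widehat{\s b}_j\varphi^{(j)},\qquad \widehat{\s c}=\D\s c+\s c\s G=\sum_j\widehat{\s c}_j\varphi^{(j)} .
\]

\begin{lem}\label{lem:type}
Every formula of order $r$ has type $(r+1,r+1)$. If $k$ has type $(p,q)$ and $(\B,\s b,\s c)$ is a minimal realization of $k$, then $\widehat{\s c}_j=0$ for $j\ge p$ and $\widehat{\s b}_j=0$ for $j\ge q$.
\end{lem}
\begin{proof}
Take any realization of a formula $k$, and write $\Phi=\Phi_{\B}$. We have
\[
\D\Phi(t',t)=\int_t^{t'}\Phi(t',\tau)\,\D\B(\tau)\,\Phi(\tau,t)\,\mathrm d\tau .
\]
Moreover, $\Phi(t',\tau)\nabla\s G(\tau)\Phi(\tau,t)$ is the $\tau$-derivative of $\Phi(t',\tau)\s G(\tau)\Phi(\tau,t)$. Inserting \eqref{eq:char}, we obtain generically
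\begin{equation}\label{eq:var}
\begin{split}
\D k(t',t)={}&\widehat{\s c}(t')\Phi(t',t)\s b(t)+\s c(t')\Phi(t',t)\widehat{\s b}(t)\\
&+\int_t^{t'}\s c(t')\Phi(t',\tau)\Gamma_\xi(\tau)\Phi(\tau,t)\s b(t)\,\varphi(\tau)\,\mathrm d\tau .
\end{split}
\end{equation}
If $k$ has order $r$, the realization given by \eqref{eq:rules} depends only on the $r$-jet. Then no derivative beyond $\varphi^{(r)}$ occurs in $\s G$, $\widehat{\s b}$ or $\widehat{\s c}$. This proves the first claim.

For the second, fix $t<t'$ and $j\ge p$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$, and take
\[
\varphi(\tau)=\frac{(\tau-t')^j}{j!}\,\chi\Big(\frac{\tau-t'}{\eta}\Big).
\]
For small $\eta$ this function vanishes near $t$, and its only nonzero derivative at $t'$ is $\varphi^{(j)}(t')=1$. Its $L^1$ norm tends to zero with $\eta$. Hence \eqref{eq:type} and \eqref{eq:var} give $\widehat{\s c}_j(t')\Phi(t',t)\s b(t)=0$ for all $t<t'$. By \eqref{eq:der}, $\widehat{\s c}_j\nabla^i\s b=0$ for every $i$, so $\widehat{\s c}_j=0$ by minimality. Concentrating $\varphi$ at $t$ instead gives $(\nabla^i\s c)\widehat{\s b}_j=0$ for $j\ge q$ and every $i$, so $\widehat{\s b}_j=0$.
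\end{proof}

\begin{lem}\label{lem:feedback}
Let $(\B,\s b,\s c)$ be a minimal realization of an $m\times m$ kernel of type $(p,q)$. Then
\[
\wid_\ell(\B+\s{bc})\le\wid_\ell\B+m(p+q+2\ell),\qquad \ell=0,1 .
\]
\end{lem}
\begin{proof}
Mark by $\circ$ the objects attached to $\B^\circ=\B+\s{bc}$. For an $M\times M$ matrix or linear form $\s X$ we have $\nabla_{\!\circ}\s X=\nabla\s X-\s{bc}\s X+\s X\s{bc}$. Therefore
\[
\D\B^\circ=\varphi\Gamma_\xi+\nabla\s G+(\D\s b)\s c+\s b\,\D\s c=\varphi\Gamma_\xi+\nabla_{\!\circ}\s G+\widehat{\s b}\s c+\s b\widehat{\s c}.
\]
By \eqref{eq:parts} and Lemma~\ref{lem:type},
\begin{equation}\label{eq:update}
\Gamma^\circ_\xi-\Gamma_\xi=\sum_{j<p}(-\nabla_{\!\circ})^j(\s b\widehat{\s c}_j)+\sum_{j<q}(-\nabla_{\!\circ})^j(\widehat{\s b}_j\s c).
\end{equation}
Let $\cl N(p,q)$ be the space of matrices
\[
\sum_{i<p}(\nabla_{\!\circ}^i\s b)\,\s R_i+\sum_{i<q}\s L_i\,(\nabla_{\!\circ}^i\s c),
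\]
where the $\s R_i$ and $\s L_i$ are arbitrary. This space does not depend on $\xi$. The product rule and \eqref{eq:update} give $\Gamma_\xi^\circ-\Gamma_\xi\in\cl N(p,q)$. It follows that
\[
\nabla_{\!\circ}\Gamma^\circ_\xi-\nabla\Gamma_\xi=\nabla_{\!\circ}(\Gamma_\xi^\circ-\Gamma_\xi)-\s{bc}\,\Gamma_\xi+\Gamma_\xi\,\s{bc}\ \in\ \cl N(p+1,q+1).
\]
Every matrix in $\cl N(p+\ell,q+\ell)$ sends $\cl Y=\bigcap_{i<q+\ell}\ker\nabla_{\!\circ}^i\s c$ into the span $\cl Z$ of the columns of the $\nabla_{\!\circ}^i\s b$ with $i<p+\ell$. Since $\operatorname{codim}\cl Y\le m(q+\ell)$ and $\dim\cl Z\le m(p+\ell)$, Lemma~\ref{lem:width}(b) concludes the proof.
\end{proof}

\begin{prop}\label{prop:general}
Let $\ell\in\{0,1\}$, and assume that $0$ and $K^N$ are the only subspaces invariant under $\cl G_\ell(\A)$. Then every formula computing $\wUv$ satisfies $\kappa+2\ell d\ge\wid_\ell\A$.
\end{prop}
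\begin{proof}
We show by induction that every formula $f$ has a realization with $\wid_\ell\B\le\kappa(f)+2\ell d(f)$. For $\Id\,\Theta$ we have $\B=0$, which has width zero. Multiplication by coefficients leaves $\B$ unchanged. For sums and $\ast$-products, the systems in \eqref{eq:rules} are block upper triangular, and \eqref{eq:max} applies. For $k^+$, first replace the realization of $k$ by a minimal one. By \eqref{eq:max}, this does not increase the width. Then apply Lemma~\ref{lem:feedback} with $p+q=\sigma(k)$.

Now let $f$ compute $\wUv$. By \eqref{eq:max} again, $f$ has a minimal realization obeying the same bound. The triple $(\A,\boldsymbol v,\boldsymbol w^H)$ also realizes $f$. It is minimal, because its only stable subspaces are $0$ and $K^N$, and $\boldsymbol v,\boldsymbol w\ne0$. By Lemma~\ref{lem:unique}, the two systems have the same width.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
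By \eqref{eq:charA}, the family $\cl G_0(\A)$ is $\cl L$, which spans $K^{N\times N}$. It therefore has no proper nonzero invariant subspace, and its width is $N$ by Lemma~\ref{lem:width}(c). Apply Proposition~\ref{prop:general} with $\ell=0$.
\end{proof}

\section{Examples}\label{sec:ex}
We begin with the smallest instance of Corollary~\ref{cor:main}(b).

\begin{exm}[One equation for a $2\times2$ system]
Let $\A=(a_{ij})$, with $a_{21}$ nowhere zero. Then
\[
\A=\begin{bmatrix}0&-\det\A/a_{21}\\0&0\end{bmatrix}+\begin{bmatrix}a_{11}\\a_{21}\end{bmatrix}\begin{bmatrix}1&a_{22}/a_{21}\end{bmatrix}.
\]
By \eqref{eq:duh}, all four entries of $\U$ follow by quadratures from the resolvent of
\[
k(t',t)=\Big(a_{11}(t)+a_{21}(t)\frac{a_{22}(t')}{a_{21}(t')}-a_{21}(t)\int_t^{t'}\frac{\det\A(\tau)}{a_{21}(\tau)}\,\mathrm d\tau\Big)\Theta .
\]
This kernel has type $(1,1)$, so the formula attains the least possible cost, $2$.
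\end{exm}

In applications, only a few control fields vary in time. One could hope that a formula designed for a particular Hamiltonian is much shorter. We test this with the following consequence of Proposition~\ref{prop:general}.

\begin{lem}\label{lem:const}
Assume that $\cl G_\ell(\A)$ consists of constant matrices which generate the unital algebra $\C^{N\times N}$. Let a formula compute $\wUv$, and put $s=\kappa+2\ell d$. For each $a\ge0$ with $a+s\le N$, there are subspaces $\cl X\subseteq\cl X'$ of $\C^N$, of dimensions $a$ and $a+s$, with $\cl G_\ell(\A)\cl X\subseteq\cl X'$.
\end{lem}
\begin{proof}
Proposition~\ref{prop:general} and Lemma~\ref{lem:width}(d) give such subspaces over $K$. Choose a basis of $K^N$ adapted to them, and evaluate it at a jet where it is defined and remains a basis.
\end{proof}

\begin{theorem}[A single drive]\label{thm:drive}
For Lebesgue-almost every pair of Hermitian $N\times N$ matrices $\s H_0,\s H_1$, the following holds. Take as inputs $\A=-\mathrm i(\s H_0+u(t)\s H_1)$, with $u$ real and smooth. Then every formula computing $\wUv$ satisfies $\kappa+2d\ge(N-9)/5$. In particular, every such formula of order $r$ has
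\[
d\ \ge\ \frac{N-9}{10(r+2)} .
\]
\end{theorem}
The coefficients may depend on $\s H_0$ and $\s H_1$ in any way. By Theorem~\ref{thm:upper}(ii), depth $\lceil N/(r+2)\rceil$ always suffices.

\begin{proof}
By \eqref{eq:charA}, the family $\cl G_1(\A)$ consists of constant multiples of $\s H_1$ and of the commutator $[\s H_0,\s H_1]$. For almost every pair, $\s H_1$ has simple spectrum and $\s H_0$ has no zero entry in an eigenbasis of $\s H_1$. In that basis, the polynomials in $\s H_1$ give all diagonal matrices, and the commutator has no zero off-diagonal entry. So the two matrices generate $\C^{N\times N}$.

Put $a=\lfloor(2N+2)/5\rfloor+1$ and $s=\kappa+2d$. We claim that $s\ge N-2a+1$. This is trivial if $2a>N$, so assume $2a\le N$.

Let $\Sigma$ be the set of pairs of complex matrices that both map some $a$-dimensional $\cl X$ into some $(N-a)$-dimensional $\cl X'\supseteq\cl X$. The flags $(\cl X,\cl X')$ form a projective variety of dimension $a^2+2a(N-2a)$. Each flag imposes $2a^2$ independent linear conditions on the pair. Hence $\Sigma$ is a closed algebraic set, and
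\[
\dim\Sigma\le2N^2-a(5a-2N)\le2N^2-3a<2N^2-N,
\]
because $5a\ge2N+3$.

As $\s H_0,\s H_1$ range over complex matrices, the pairs $(\s H_1,[\s H_0,\s H_1])$ fill a set of dimension at least $2N^2-N$. Indeed, for $\s H_1$ with simple spectrum, the commutators form a space of dimension $N^2-N$. So the $(\s H_0,\s H_1)$ that lead into $\Sigma$ form a proper algebraic subset. The Hermitian pairs are a real form of the complex pairs, and thus meet this subset in a null set. Outside that set, Lemma~\ref{lem:const} excludes $s\le N-2a$, which proves the claim.

Finally, $N-2a+1\ge(N-9)/5$. For order $r$ we have $s\le(2r+4)d$.
\end{proof}

\begin{exm}[Locally driven spins]\label{ex:spin}
Let $N=2^n$, and let $\s P_1,\dots,\s P_{2n}$ be the Pauli $x$ and $z$ matrices of $n$ spins. Take $\A=-\mathrm i(\s H_0+\sum_ju_j(t)\s P_j)$, with any fixed $\s H_0$ and free real drives $u_j$. We claim that every formula computing $\wUv$ has
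\[
\kappa\ \ge\ \frac{2^n}{4n}.
\]
For diagonal $\s H_0$, such as an Ising coupling, $\A$ has at most $n+1$ nonzero entries per row. Sparsity alone therefore does not lead to cheap formulas.

To prove the claim we may assume $\kappa\le N/2$. The $\s P_j$ generate $\C^{N\times N}$, so Lemma~\ref{lem:const} applies with $\ell=0$ and $a=N/2$. Let $\Pi$ be the orthogonal projector onto $\cl X$. Each $(\Id-\Pi)\s P_j\Pi$ has rank at most $\kappa$ and operator norm at most $1$. In the Frobenius norm,
\[
\|\s P_j\Pi\s P_j-\Pi\|^2=2\|(\Id-\Pi)\s P_j\Pi\|^2\le2\kappa .
\]
We conclude as in the quantum Poincar\'e inequality \cite{MO}. Expand the traceless matrix $\Pi-\Id/2$ in the orthogonal basis of Pauli strings. Conjugation by $\s P_j$ multiplies each string by $\pm1$, and every string other than the identity changes sign for some $j$. Hence
\[
4n\kappa\ \ge\ \sum_j\|\s P_j\Pi\s P_j-\Pi\|^2\ \ge\ 4\|\Pi-\Id/2\|^2=N .
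\]
\end{exm}

\section{Outlook and conclusion}\label{sec:out}
For generic full inputs, the count $\cl O(N)$ of \cite{GP23} has the optimal order among $\ast$-formulas whose kernels have bounded sensitivity. Without derivatives, exactly $\lceil N/2\rceil$ equations are needed. Any further saving is paid for by differentiating the input, at the exact rate \eqref{eq:law}. In particular, a formula of depth $d$ has a kernel that responds to a derivative of $\A$ of order at least $N/(2d)-1$.

We have not closed the gap, of a factor at most two, in Corollary~\ref{cor:main}(c) for $r\ge1$. The formulas that attain Corollary~\ref{cor:main}(a) use coupled equations, and we do not know whether equations of size one always attain the same value.

Our bounds concern exact formulas valid on an open set of inputs. They do not apply to approximations, or to a closed form for one prescribed function $\A(t)$. Nor do they cover operations outside the $\ast$-algebra, such as pointwise products of two-time functions. This last restriction matters. When $\s H_0=0$ in Example~\ref{ex:spin}, each entry of $\U$ is a pointwise product of $n$ formulas of cost at most $2$, and yet every $\ast$-formula for it has exponential cost. Whether pointwise products also help for a generic full matrix is an open question.

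\end{document}
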